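\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathsf{X}\,}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\can}[1]{\langle #1\rangle}
\newcommand{\coal}[1]{\langle\![#1]\!\rangle}
\newcommand{\used}{\mathit{used}}

\title{Waiting for Angels and Demons:\\ A Short Proof of the Model Checking Bounds\\ for Strategic (De)Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catta, Galimullin, and Mittelmann have recently proposed three temporal logics for agents who edit a weighted graph while a traveller walks on it. A demon deletes edges in \textit{Strategic Deconstruction Logic} (SDL), an angel inserts them in \textit{Strategic Construction Logic} (SCL), and both act in \textit{Strategic Update Logic} (SUL). They show that, over finite models, model checking is PSPACE-complete for SDL, SCL, and the next-time fragment of SUL, and is in EXPSPACE for full SUL. We give a simpler proof of all these bounds. Its main observation is that a lone agent may as well wait until some change to the graph secures her goal, and that while she waits the model is static. The proof needs no alternating machines, no normal forms, and no bound on the length of plays.
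\end{abstract}

\section{Introduction}

Many systems are reconfigured while they run: links fail, routes are opened, and access rights are withdrawn. To verify such systems, one needs logics whose operators can change the model. A well-known source of such logics is the sabotage game \cite{Benthem05}, in which a demon cuts edges to hinder a traveller.

Catta, Galimullin, and Mittelmann \cite{CGM26} combine permanent changes of this kind with budgets and temporal goals, and obtain the logics SDL, SCL, and SUL. Their main technical result is that model checking SDL is PSPACE-complete, with companion bounds for SCL and SUL \cite[Theorems 5--7]{CGM26}. For the upper bounds, they put formulas in negation normal form and simulate plays on an alternating machine. The simulation is stopped at a depth that is estimated separately for each logic, and the alternation theorem \cite{CKS81} turns the time bounds into space bounds. To check these algorithms, one must also show that stopping early is harmless, and that choices made on different branches can be merged into one memoryless strategy. For the lower bounds, they give two reductions from quantified Boolean formulas (QBF), in which every quantifier carries a guard that inspects all the variables.

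\textbf{Our contribution.}
We reprove these three theorems in full, for finite models and the memoryless semantics of \cite{CGM26}. The only lemma (Lemma~\ref{lem:wait}) says that in SDL and SCL an \textit{until} or \textit{release} formula is decided by a search in the \emph{current} graph, once its truth values in the modified graphs are known. Hence a plain deterministic recursion runs in polynomial space. For full SUL no lemma is needed, since a strategy can be written down in exponential space. For hardness we keep the star-shaped model of \cite{CGM26}, but translate each quantifier by a single clause with a constant number of symbols. Throughout, the angel and the demon are handled by the same argument. We do not revisit the expressivity results of \cite{CGM26}.

\section{Logics of Angels and Demons}

We recall the definitions of \cite{CGM26}, in a notation that covers the three logics at once.

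\subsection{Models}

\begin{definition}[Model]
A \emph{model} $(S,E_0,\mathcal V,\mathcal C)$ consists of a finite non-empty set $S$ of states, a serial relation $E_0\subseteq S\times S$ (every state has an outgoing edge), a valuation $\mathcal V$ mapping atoms to sets of states, and a cost function $\mathcal C:S\times S\to\mathbb N^+$. The cost of a set of pairs is the sum of their costs.
\end{definition}

The agents change only the edges. We therefore describe a pointed model by a \emph{position} $(E,s)$, where $E\subseteq S\times S$ is serial and $s\in S$ is the location of the traveller.

\begin{definition}[Moves and Strategies]
At a position $(E,s)$, an \emph{$n$-move of the angel} is a set $A\subseteq (S\times S)\setminus E$ of cost at most $n$. An \emph{$n$-move of the demon} is a set $B\subseteq E$ of cost at most $n$ such that $E\setminus B$ is serial. The \emph{successors} of $(E,s)$ under these moves are the positions $(E',s')$ with $E'=(E\setminus B)\cup A$ and $(s,s')\in E'$.

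An \emph{$n$-strategy} of an agent assigns one of her $n$-moves to each position. Given a strategy for each agent, an \emph{outcome} from $v$ is an infinite sequence of positions that starts at $v$ and always proceeds to a successor under the prescribed moves.
\end{definition}

By seriality, successors always exist. An agent who plays $\emptyset$ is said to \emph{pass}. Passing is always allowed, and it is the only $0$-move.

\subsection{The Three Logics}

\begin{definition}[Strategic Update Logic]
The formulas $\varphi$ and path formulas $\psi$ of SUL are given by
\[
\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\coal{C}^{n,m}\psi
\qquad\qquad
\psi::=\X\varphi\mid\varphi\U\varphi\mid\varphi\R\varphi,
\]
where $C\subseteq\{\text{angel},\text{demon}\}$ and $n,m\in\mathbb N$. The \emph{next-time fragment} omits $\U$ and $\R$.

An atom $p$ holds at $(E,s)$ iff $s\in\mathcal V(p)$, and the Boolean cases are standard. The formula $\coal{C}^{n,m}\psi$ holds at $v$ iff the agents in $C$ have strategies such that, for all strategies of the remaining agents, every outcome from $v$ satisfies $\psi$. Here the angel uses $n$-strategies and the demon uses $m$-strategies. A sequence $v_0v_1\ldots$ satisfies
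\begin{itemize}
\item $\X\alpha$ iff $\alpha$ holds at $v_1$;
\item $\alpha\U\beta$ iff $\beta$ holds at some $v_j$ and $\alpha$ holds at all $v_i$ with $i<j$;
\item $\alpha\R\beta$ iff $\beta$ holds at all $v_i$, or $\alpha$ holds at some $v_j$ and $\beta$ holds at all $v_i$ with $i\leqslant j$.
\end{itemize}
\end{definition}

The dual operators of \cite{CGM26} are abbreviations and need no separate treatment. For $\X\alpha$ only the first moves matter:
\begin{quote}
(N)\quad $\coal{C}^{n,m}\X\alpha$ holds at $v$ iff the agents in $C$ have moves at $v$ such that, for all moves of the remaining agents, $\alpha$ holds at every successor.
\end{quote}

\begin{definition}[Strategic Deconstruction and Construction Logics]
Let $C$ contain both agents. SDL is the fragment of SUL whose only strategic operators are $\coal{C}^{0,n}$, so that the angel always passes. SCL is the fragment whose only strategic operators are $\coal{C}^{n,0}$, so that the demon always passes.
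\end{definition}

In either logic we write the operator as $\can n$ and call its active player \emph{the agent}. Thus $\can n\psi$ says that the agent has an $n$-strategy all of whose outcomes satisfy $\psi$. The ordinary modal diamond is $\Diamond\alpha:=\neg\can0\X\neg\alpha$.

\section{Model Checking}

In this section we first prove the lemma on waiting, then treat SDL and SCL together, and finally turn to SUL.

\begin{definition}[Model Checking]
The input of the \emph{model checking problem} is a model, a state $s$, and a formula $\varphi$, with integers written in binary. The question is whether $\varphi$ holds at $(E_0,s)$.
\end{definition}

We handle $\U$ and $\R$ together by cutting each outcome at the point where its fate is settled.

\begin{definition}[Runs]
Fix $\psi=\alpha\U\beta$ or $\psi=\alpha\R\beta$. A position is \emph{open} if it satisfies $\alpha\wedge\neg\beta$ in the first case, and $\neg\alpha\wedge\beta$ in the second. The \emph{run} of an outcome is its prefix up to and including the first position that is not open, or the whole outcome if all its positions are open. A finite run is \emph{good} iff its last position satisfies $\beta$. An infinite run is \emph{good} iff $\psi=\alpha\R\beta$.
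\end{definition}

By the semantics, an outcome satisfies $\psi$ iff its run is good. Moreover, a non-empty tail of a run is good iff the whole run is.

Now let $\varphi=\can n\psi$ be a formula of SDL or SCL, with $\psi$ as above. A \emph{$\sigma$-run} is the run of an outcome of the strategy $\sigma$, and an \emph{idle run} is a run of the strategy that always passes. A position is \emph{ready} if it is open and the agent has a \emph{non-empty} $n$-move there under which all successors satisfy $\varphi$.

\begin{lemma}[Waiting]\label{lem:wait}
In SDL and SCL, such a formula $\varphi$ holds at a position $v$ of a finite model iff
\begin{equation}
\text{every idle run from $v$ is good or contains a ready position.}\tag{$*$}
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ witness $\varphi$ at $v$, and let $\rho$ be an idle run from $v$. If $\sigma$ passes at every open position of $\rho$, then $\rho$ is a $\sigma$-run, and so it is good. Otherwise, let $u$ be the first open position of $\rho$ at which $\sigma$ does not pass, and let $u'$ be any successor of $u$ under $\sigma(u)$. Every $\sigma$-run from $u'$ is a tail of a $\sigma$-run from $v$, and so it is good. Thus $\varphi$ holds at every such $u'$, and $u$ is ready.

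Conversely, assume $(*)$. Let $\tau$ play a move witnessing readiness at each ready position, and pass elsewhere. Take a $\tau$-run $\rho$ from $v$. Along $\rho$ the edge set only shrinks or only grows, so it changes finitely often. Let $\rho'$ be the tail of $\rho$ that begins right after the last change, with $\rho'=\rho$ if there is none. Then $\rho'$ is an idle run. It contains no ready position, since the run would continue from there with another change. Its first position is $v$ or satisfies $\varphi$, and in both cases it satisfies $(*)$, by assumption or by the first paragraph. Hence $\rho'$ is good, and so is $\rho$. Therefore $\tau$ witnesses $\varphi$ at $v$.
\end{proof}

Once we know which positions $(E,t)$ satisfy $\alpha$, satisfy $\beta$, and are ready, condition $(*)$ at $(E,s)$ is decided in polynomial time by the following search in the graph $(S,E)$.
\begin{quote}
(S)\quad Discard the edges leaving vertices that are ready or not open. The condition fails iff the starting vertex can reach, in zero or more steps, a vertex that is not open and falsifies $\beta$, or $\psi=\alpha\U\beta$ and it can reach a cycle.
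\end{quote}
Indeed, the two alternatives describe the finite and the infinite runs that are not good and avoid the ready positions.

\begin{theorem}\label{thm:main}
Model checking SDL and model checking SCL are PSPACE-complete. Hardness holds already for next-time formulas with resource bounds $0$ and $1$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Deciding the truth of a closed QBF $\Psi$ is PSPACE-complete \cite{SM73}. We may assume that $\Psi$ is built using $\neg$, $\wedge$, and $\exists$, and that no variable is quantified twice.

The model has a hub $h$ and two leaves $x$ and $\bar x$ for each variable $x$. An atom $p_\ell$ holds exactly at the leaf $\ell$. Every state, including $h$, has an edge to $h$. The pairs $(h,\ell)$ are called \emph{spokes}. They cost $1$, and all other pairs cost $2$. For SDL all spokes are initially edges, for SCL none is, and there are no further edges. Call a spoke \emph{used} once it has been removed (SDL) or added (SCL).

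In both logics, the $1$-moves are exactly passing and using one unused spoke, since the edges into $h$ guarantee seriality. So we need only consider edge sets that differ from $E_0$ in spokes. In these, wherever the traveller stands, $\Diamond\Diamond p_\ell$ holds iff $(h,\ell)$ is an edge. Let $\used_\ell$ be $\neg\Diamond\Diamond p_\ell$ for SDL and $\Diamond\Diamond p_\ell$ for SCL. Define a translation $T$ that commutes with $\neg$ and $\wedge$ by
\[
T(x)=\used_x,\qquad\qquad
T(\exists x\,\theta)=\can1\X\big((\used_x\vee\used_{\bar x})\wedge T(\theta)\big).
\]

Each position encodes an assignment, in which $x$ is true iff $(h,x)$ is used. We claim that, for each subformula $\theta$ of $\Psi$, at any position where the spokes of the variables bound in $\theta$ are unused, $T(\theta)$ holds iff the encoded assignment satisfies $\theta$.

The proof is by induction, and only the case $\exists x\,\theta$ is not immediate. There, exactly two moves make $\used_x\vee\used_{\bar x}$ true, whatever the traveller does. Using $(h,x)$ gives $x$ the value true, and using $(h,\bar x)$ gives it the value false. Neither move touches the spokes of another variable. So the induction hypothesis for $\theta$ applies at all their successors, and (N) gives the claim. In particular, $\Psi$ is true iff $T(\Psi)$ holds at $(E_0,h)$. The model and $T(\Psi)$ are computable in polynomial time.

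\emph{Upper bound.} We evaluate a formula $\varphi$ at $(E,s)$ recursively, reusing space between calls.
\begin{enumerate}
\item For atoms and Boolean connectives, follow the semantics.
\item For a next-time operator, loop over the moves and their successors, as in (N).
\item For $\varphi=\can n(\alpha\U\beta)$ or $\varphi=\can n(\alpha\R\beta)$, go through all $t\in S$. Evaluate $\alpha$ and $\beta$ at $(E,t)$, and decide whether $(E,t)$ is ready by evaluating $\varphi$ at the successors under each non-empty $n$-move. Then apply (S).
\end{enumerate}
Each call either goes to a proper subformula, or keeps the formula and changes the edge set. Along a chain of calls the edge set only shrinks (SDL) or only grows (SCL). Hence the recursion has depth at most $|\varphi|+|S|^2$, and it is correct by (N) and Lemma~\ref{lem:wait}. A call stores a subformula and a constant number of states, subsets of $S$, and subsets of $S\times S$. Testing whether a set is a move takes polynomial time, and so does (S). Thus the procedure runs in polynomial space.
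\end{proof}

In SUL the edge set can both grow and shrink, so the lemma does not apply. The required bounds, however, follow directly from the semantics.

\begin{theorem}
Model checking SUL is in EXPSPACE. For the next-time fragment of SUL, the problem is PSPACE-complete.
\end{theorem}

\begin{proof}
The next-time fragment contains the formulas $T(\Psi)$, so it is PSPACE-hard. Steps 1 and 2 above decide it with recursion depth at most $|\varphi|$, and hence in polynomial space.

For the full logic, there are at most $K=|S|\cdot2^{|S|^2}$ positions. We compute and store the truth value of each subformula at each position, starting from the atoms. Boolean and next-time cases are as before. Consider $\coal{C}^{n,m}\psi$ at a position $v$, where $\psi$ is $\alpha\U\beta$ or $\alpha\R\beta$. A strategy is a table of at most $K|S|^2$ bits. So the quantifiers of the semantics can be executed as two nested loops, the outer over the strategies of $C$ and the inner over those of the remaining agents. Once both strategies are fixed, the outcomes are the infinite paths from $v$ in a graph on at most $K$ positions. The search (S) in this graph, with no vertex marked ready, decides whether all their runs are good. The total space is polynomial in $K$ and the size of the input.
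\end{proof}

\section{Related Work}

\textbf{Angels and Demons.} The logics and the complexity bounds proved above are due to Catta, Galimullin, and Mittelmann \cite{CGM26}, whose proof is the only earlier one that we know of. From it we take the star with two leaves per variable, and the double diamond that makes the location of the traveller irrelevant. Their guards describe all the spokes after every move, so the translation has quadratically many symbols. Ours has linearly many, because a move that uses a spoke of $x$ has no budget left for anything else.

\textbf{Sabotage-like Logics.} L\"oding and Rohde proved PSPACE-completeness for the sabotage game \cite{LR03a} and for model checking sabotage modal logic \cite{LR03b}. Areces, Fervari, and Hoffmann \cite{AFH12,AFH15} did the same for modalities that delete, add, or swap edges. Translating QBF compositionally, with a test that concerns only the variable being quantified, follows their pattern, and we claim no novelty for it. In the sabotage game an edge disappears in every round, which bounds the length of plays. In SDL and SCL the agent may pass forever, and this is the difficulty that Lemma~\ref{lem:wait} removes. Rohde \cite{Rohde06} combines edge deletion with fixed points and analyses the resulting logic through an extension of parity games.

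\textbf{Games on Graphs.} Solving a game layer by layer along an irreversible quantity is folklore. Lemma~\ref{lem:wait} is an instance in which no game remains within a layer, since the only way for the agent to stay in it is to pass. The search (S) is the usual graph test behind CTL model checking \cite{CES86}. Positions of the form $(E,s)$ are also used by Gierasimczuk and Thoft \cite{GT26} to interpret alternating-time logic over sabotage games.

\section{Discussion}

We have derived the model checking bounds for SDL, SCL, and SUL from one lemma, one recursion, and one reduction, together with an enumeration of strategies for full SUL. Apart from graph search, the only outside fact used is the PSPACE-completeness of QBF.

The lemma also settles a part of the conjecture in \cite[Section 6]{CGM26} that perfect recall does not change the semantics. Suppose that strategies may depend on the history, and define open and ready positions with respect to that semantics. The first half of the proof still applies, with the continuation of $\sigma$ as the witness at $u'$. The second half then yields a memoryless witness $\tau$. By induction on formulas, the two semantics agree for SDL and SCL on finite models.

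This argument uses finiteness and the fact that edges change in only one direction, so it covers neither infinite models nor SUL. For full SUL we have reproved the EXPSPACE bound, and we make no claim that it is optimal.

\end{document}
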